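# Quantiles that can be added: a coordinate splitting and box peeling approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Univariate quantile functions can be added, and they follow changes of units. This paper has two parts. The first (sections 1 to 3) determines which multivariate quantiles of a sample without ties keep both properties. In section 1, we place the question in the literature. In section 2, we show that these quantiles are exactly the recursive splittings of the sample along coordinates, as in Tukey's statistically equivalent blocks. In particular, they are automatically equivariant under all increasing transformations of the marginals. In section 3, we draw the reference points independently, and ask for stability under deletion of matched pairs and for symmetry in law under permutations and reflections of the coordinates. A single procedure remains: repeatedly remove the extreme observation in a uniformly chosen coordinate direction.

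The second part (sections 4 and 5) studies the population version of this procedure. It gives every law with continuous marginals a unique family of nested depth boxes of exact mass. On absolutely continuous laws, it refines to a quantile function which is additive, marginally equivariant and symmetric in the coordinates. For $n$ i.i.d. observations from any law on $\mathbb R^d$ with continuous marginals, the expected symmetric difference between an empirical box and its population counterpart is at most $4\sqrt{d/n}$. At level $1/2$ and for $n\ge d\ge2$, no estimator improves on this order uniformly in the law.

## 1 Quantiles as a cone: additivity and equivariance in the literature

**Notation**

- $\mathcal D=\{\pm e_1,\dots,\pm e_d\}$ is the set of coordinate *directions* of $\mathbb R^d$. The *axis* of $\pm e_i$ is $i$.
- A *signed permutation* is a linear map $g$ with $g\mathcal D=\mathcal D$.
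- $f\#P$ is the image of the law $P$ under $f$, and a.c. means absolutely continuous w.r.t. Lebesgue measure.
- In sections 2 and 3, $d\ge2$.

### 1.1 Two properties of univariate quantile functions

Faugeras and Rüschendorf [7] propose to judge multivariate quantiles by the structural properties they inherit from univariate quantile functions (q.f.). Two of the properties on their list are the following.

- *Additivity*: the sum of two q.f. is a q.f. This underlies Gilchrist's method of building models [11] and the additivity of quantiles for comonotone risks.
- *Equivariance*: an increasing transformation of the variable, in particular a change of units, acts in the same way on its q.f.

In [7], the first becomes axiom [A2], which is interpreted through the linear structure of Markov kernels and then holds automatically. Here we keep its original meaning, the pointwise sum, and ask:

*Which multivariate quantiles can be added and do not depend on the units in which the coordinates are measured?*

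### 1.2 Existing multivariate quantiles

The mass transportation quantile [4, 12] is additive, since gradients of convex functions form a convex cone. It does not commute with a rescaling of one coordinate. The copula step of [7] removes this defect, but passing to ranks can destroy additivity (remark 1). The conditional quantile transform of Rosenblatt [16] has both properties, but requires an ordering of the coordinates.

Transport and triangular maps are compared in [5]. Related axiomatic work concerns risk measures which are additive along transport quantiles [6] and competing definitions of multivariate comonotonicity [15]. We know of no earlier answer to the question above. Ours is theorem 2.3, completed by theorem 3.1 in the symmetric case.

### 1.3 Related constructions

The rules singled out by theorem 2.3 are classical. They are the coordinate versions of the statistically equivalent blocks of Wald [20], Tukey [19] and Fraser [8], revisited recently in [13], and they are the $k$-d trees of Bentley [1]. The exact coverage of such blocks is due to Wald and Tukey. What is new here is that the two axioms force these rules.

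The closest combinatorial results are Sidorenko's inequality [17] and its refinement by Gaetz and Gao [9]. The former says that the numbers of linear extensions of two complementary partial orders on $n$ points have product at least $n!$, with equality exactly for series-parallel orders. The latter classifies the length-additive factorizations of the symmetric group. Both are close to the last two steps of our proof when $d=2$ and the rule is already known to depend on ranks only. We assume no order structure, allow any $d$, and use neither result.

Section 3 uses elementary facts from the modular decomposition initiated by Gallai [10]. The procedure found there is a random priority mechanism in the sense of assignment theory. Its population version is a continuous analogue of the simultaneous eating mechanism of Bogomolnaia and Moulin [2], and Che and Kojima [3] proved that the two mechanisms are asymptotically equivalent for finitely many object types. The uniqueness of our boxes is also akin to the identifiability of competing risks under a known copula [21].

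## 2 Additive quantiles of a sample: the combinatorial view

### 2.1 Quantile rules

As in [4, 12], an empirical quantile matches the observations with a set of reference points. Let $T$ be a reference set with $n\ge2$ elements and no further structure. A map $Q=(Q_1,\dots,Q_d):T\to\mathbb R^d$ is *tie-free* if every $Q_i$ is injective. Its image is then called a *sample*, and $Q$ is a *labelling* of that sample.

**Definition 2.1.** *A quantile rule on $T$ is a set $\mathcal Q$ of tie-free maps containing exactly one labelling of each sample.*

The axioms are:

- **[A]** Additivity: if $Q,Q'\in\mathcal Q$ and $Q+Q'$ is tie-free, then $Q+Q'\in\mathcal Q$.
- **[U]** Independence of units: if $Q\in\mathcal Q$ and $t_1,\dots,t_d>0$, then $(t_1Q_1,\dots,t_dQ_d)\in\mathcal Q$.

No continuity, measurability or translation equivariance is assumed.

**Remark 1.** A discrete version of the copula and transportation quantile assigns the marginal rank vectors optimally to the reference points. With three reference points on the diagonal of $\mathbb R^2$, it sorts the observations by their rank sums. It therefore selects the labellings $((1,20),(3,10),(2,30))$ and $((20,1),(10,3),(30,2))$, whose rank sums are $3,4,5$. Their sum has rank sums $4,2,6$, so [A] fails.

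### 2.2 Splitting rules

Choose a direction $k\in\mathcal D$ and a partition of $T$ into nonempty sets $A$ and $B$. Give to $A$ the $|A|$ observations with the largest values of $\langle k,x\rangle$, and the others to $B$. Repeat inside $A$ and inside $B$ until only singletons remain. When all directions and partitions are fixed in advance, we call the result a *splitting rule*.

We will use the following description of these rules.

**Definition 2.2.** *A compass on a set assigns to each pair $a\ne b$ a direction $c(a,b)=-c(b,a)\in\mathcal D$. A tie-free map $Q$ is compatible with $c$ if*
$$\langle c(a,b),Q(a)-Q(b)\rangle>0\quad\text{for all }a\ne b.\tag{1}$$
*A cut of a subset $I$ is a partition $(A,B)$ of $I$ into nonempty sets such that $c$ is constant on $A\times B$. The set $I$ is separable if each of its subsets with at least two elements has a cut.*

If both parts of a cut of $I$ are separable, so is $I$. If $T$ is separable, induction along cuts shows that each sample has exactly one compatible labelling, and that these labellings form a splitting rule. Every splitting rule arises in this way: read $c(a,b)$ off the split which separates $a$ from $b$.

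### 2.3 Classification

**Theorem 2.3.** *A quantile rule satisfies* [A] *and* [U] *if and only if it is a splitting rule.*

*Proof.* The inequalities (1) are preserved by sums and rescalings, so splitting rules satisfy the axioms. Conversely, let $\mathcal Q$ satisfy [A] and [U].

- **Step one: a product of convex cones.**

Let $\mathcal C$ be the convex cone of finite sums $\sum_j t_jQ^j$ with $t_j>0$ and $Q^j\in\mathcal Q$. Every tie-free element of $\mathcal C$ belongs to $\mathcal Q$. To see this, choose $u_j\in(0,t_j)$ such that all partial sums of $\sum u_jQ^j$ and of $\sum(t_j-u_j)Q^j$ are tie-free. This only excludes finitely many hyperplanes of values of $u$. By [U] and [A], both sums belong to $\mathcal Q$, and then so does their total.

By [U], the closure $\overline{\mathcal C}$ is stable under setting any of the $d$ coordinates to zero. Hence
$$\overline{\mathcal C}=C_1\times\dots\times C_d$$
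for closed convex cones $C_i\subset\mathbb R^T$. The images of $\overline{\mathcal C}$ under the permutations of $T$ cover $(\mathbb R^d)^T$. Its interior $\mathcal O$ is therefore nonempty, and $\mathcal O\subset\mathcal C$ by convexity. It follows that
$$Q\in\mathcal O\ \text{ and }\ Q\circ\pi\in\mathcal O\quad\Longrightarrow\quad\pi=\mathrm{id},\tag{2}$$
for every permutation $\pi$ of $T$. Indeed, after a small perturbation $Q$ is tie-free, and then $Q$ and $Q\circ\pi$ are elements of $\mathcal Q$ with the same image.

- **Step two: the compass of the rule.**

Fix $a\ne b$. Suppose that $y(a)-y(b)$ takes both signs on every $C_i$. It then vanishes at an interior point of every $C_i$, which gives a point of $\mathcal O$ fixed by the transposition of $a$ and $b$. This contradicts (2). So there is a direction $c(a,b)$ for which the inequality in (1) holds for all $Q\in\mathcal Q$.

For $\sigma\in\{-1,1\}^d$, the rule labels the sample $\{\sigma,2\sigma,\dots,n\sigma\}$, and so induces a total order $>_\sigma$ on $T$. By (1),
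$$a>_\sigma b\iff\langle c(a,b),\sigma\rangle>0.\tag{3}$$
These conditions determine $c(a,b)$. Thus $c$ is a compass, uniquely determined by the rule. For distinct $a,x,b$,
$$c(a,x)\ne-c(x,b)\quad\Longrightarrow\quad c(a,b)\in\{c(a,x),c(x,b)\},\tag{4}$$
since otherwise some $\sigma$ would give $a>_\sigma x>_\sigma b>_\sigma a$.

All elements of $\mathcal Q$ are compatible with $c$, so it remains to prove that $T$ is separable. Suppose that it is not.

- **Step three: reduction to a pinwheel.**

Call $a$ a *corner* of a set if it is its largest element for some $>_\sigma$. Starting from $T$, delete corners one at a time, for as long as this can be done without making the remaining set separable. Let $a_1,\dots,a_m$ be the deleted elements, $\sigma^1,\dots,\sigma^m$ their sign vectors, and $I$ the remaining set. Then $I$ is not separable, but becomes separable when any of its corners is deleted. In particular, every nonseparable subset of $I$ contains all corners of $I$.

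The set $I$ has no cut. Indeed, each part of a cut contains a corner, so both parts would be separable. Consequently, for a corner $a$, the function $c(a,\cdot)$ takes at least two values on $I\setminus\{a\}$. By (3), $a$ is then the largest element for at most a quarter of the sign vectors. Hence $I$ has at least four corners.

Take any corner $\mathsf N$, and a cut $(A,B)$ of $I\setminus\{\mathsf N\}$. After reflecting and renumbering the axes, and possibly exchanging $A$ and $B$, we may assume that $\mathsf N$ is largest for $\sigma=(1,\dots,1)$ and that $c=e_1$ on $A\times B$.

Since $(A\cup\{\mathsf N\},B)$ is not a cut, some $b_0\in B$ has $c(\mathsf N,b_0)\ne e_1$, say $c(\mathsf N,b_0)=e_2$. Applying (4) to $\mathsf N,x,b_0$ gives $c(\mathsf N,x)=e_2$ for all $x\in A$. Applying it to $\mathsf N,x,b$ then gives
$$B=B_1\cup B_2,\qquad B_i=\{b\in B:c(\mathsf N,b)=e_i\}.$$
Here $B_1\ne\emptyset$, since $\{\mathsf N\}$ cannot be cut off from $I$. For $b_1\in B_1$ and $b_2\in B_2$, applying (4) to $b_2,\mathsf N,b_1$ gives $c(b_2,b_1)\in\{-e_2,e_1\}$. Since $(I\setminus B_1,B_1)$ is not a cut, there are $\mathsf W\in B_1$ and $\mathsf S\in B_2$ with $c(\mathsf W,\mathsf S)=e_2$. For any $\mathsf E\in A$, we thus have
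$$c(\mathsf E,\mathsf W)=c(\mathsf E,\mathsf S)=c(\mathsf N,\mathsf W)=e_1,\qquad c(\mathsf N,\mathsf S)=c(\mathsf N,\mathsf E)=c(\mathsf W,\mathsf S)=e_2.\tag{5}$$

On these four points, the pairs of either axis form a connected graph, so there is no cut. The four points are therefore exactly the corners of $I$, and $A=\{\mathsf E\}$.

The initial corner was arbitrary. So for each corner $v$ there is another corner $x$ such that $c(x,\cdot)$ is constant on $I\setminus\{v,x\}$. By (5), the choices $v=\mathsf N,\mathsf E,\mathsf S,\mathsf W$ force $x=\mathsf E,\mathsf S,\mathsf W,\mathsf N$ respectively. Hence every $z$ in $Z=I\setminus\{\mathsf N,\mathsf E,\mathsf S,\mathsf W\}$ satisfies
$$c(\mathsf E,z)=e_1,\quad c(\mathsf S,z)=-e_2,\quad c(\mathsf W,z)=-e_1,\quad c(\mathsf N,z)=e_2.\tag{6}$$

- **Step four: turning the pinwheel.**

Call a total order on $I$ *admissible for axis $i$* if its top element is a corner and it puts $a$ above $b$ whenever $c(a,b)=e_i$. Extend any order on $I$ used for axis $i$ to $T$ by inserting $a_m,\dots,a_1$ in turn, with $a_l$ at the top if $\sigma^l_i=1$ and at the bottom otherwise.

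We claim that *every $y\in\mathbb R^T$ which is strictly increasing for the extension of an admissible order lies in the interior of $C_i$.* Such $y$ form an open set, so it suffices to show that $y\in C_i$.

Let $v$ be the top element of $I$. It is the largest element of $I$ for some $>_\sigma$. As $c(v,\cdot)$ avoids $-e_i$ on $I$, we can take $\sigma_i=1$. For each axis $j\neq i$, order $I$ by $>_\sigma$ if $\sigma_j=1$ and by its reverse otherwise, and extend this order to $T$. Let $Q$ have $Q_i=y$, and other coordinates strictly increasing for these orders. By (3), $Q$ is compatible.

Moreover, $Q$ is the only compatible labelling of its image. The point $Q(a_1)$ exceeds all others in each direction $\sigma^1_je_j$, so by (1) and (3) it must carry the label $a_1$. The same argument fixes $a_2,\dots,a_m,v$ in turn, and what remains is the separable set $I\setminus\{v\}$. Thus $Q\in\mathcal Q$, which proves the claim.

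Now consider the following orders, listed from bottom to top. Inside $Z$, always use $>_{(1,\dots,1)}$.

| axis | first system | second system |
|---|---|---|
| $1$ | $\mathsf W,\mathsf N,Z,\mathsf S,\mathsf E$ | $\mathsf S,\mathsf W,Z,\mathsf E,\mathsf N$ |
| $2$ | $\mathsf S,\mathsf W,Z,\mathsf E,\mathsf N$ | $\mathsf E,\mathsf S,Z,\mathsf N,\mathsf W$ |
| $\ge3$ | $Z,\mathsf W,\mathsf N,\mathsf S,\mathsf E$ | $Z,\mathsf S,\mathsf W,\mathsf E,\mathsf N$ |

By (5) and (6), all of them are admissible. The cycle $\pi:\mathsf W\mapsto\mathsf S\mapsto\mathsf E\mapsto\mathsf N\mapsto\mathsf W$ carries the first system to the second. If $Q$ realizes the extended second system, the claim puts both $Q$ and $Q\circ\pi$ in $\mathcal O$. This contradicts (2). $\square$

**Corollary 2.4.** *Let $\mathcal Q$ satisfy* [A] *and* [U].

*i) If $Q\in\mathcal Q$ and $f_1,\dots,f_d$ are strictly increasing, then $(f_1(Q_1),\dots,f_d(Q_d))\in\mathcal Q$.*

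*ii) $\mathcal Q$ is not invariant under all permutations of the coordinates, even up to a relabelling of $T$.*

*Proof.* The first statement follows from (1). For the second, a cut of $T$ of axis $i$ makes the graph of pairs of axis $i$ connected. All cuts of $T$ therefore have the same axis, which the rule thus singles out. $\square$

Monotone equivariance, which motivates the copula step in [7], is thus a consequence of additivity and independence of units. Symmetry, however, requires randomization.

## 3 Symmetric quantiles as randomized rules: the exchangeable view

### 3.1 Matching procedures

Let $S_1,S_2,\dots$ be i.i.d. reference points with law $\mu$ on a standard Borel space $\mathcal S$. A *matching procedure* provides, for every $n\ge2$ and $\mu^n$-almost every $s=(s_1,\dots,s_n)$, a quantile rule $\mathcal Q(s)$ on $\{1,\dots,n\}$. The labelling of each fixed sample is assumed to be measurable in $s$.

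We impose [A] and [U] on these rules, so that for each $n$ only finitely many can occur. We add two axioms.

- **[H]** Heredity: for distinct $i_1,\dots,i_m$ and almost every $s$, if $Q\in\mathcal Q(s)$ then $(Q(i_1),\dots,Q(i_m))\in\mathcal Q(s_{i_1},\dots,s_{i_m})$.
- **[S]** Symmetry: for every signed permutation $g$, the random rules $\mathcal Q(S_1,\dots,S_n)$ and $\{g\circ Q:Q\in\mathcal Q(S_1,\dots,S_n)\}$ have the same law.

Axiom [H] says that deleting matched pairs does not disturb the remaining matches. Optimal assignment to a spherical reference sample satisfies [A], [H] and [S] wherever the optimum is unique. It lacks only [U].

Given distinct numbers $r_a\in(0,1)$ and directions $\kappa_a\in\mathcal D$, the *peeling rule* visits the indices $a$ in decreasing order of $r_a$. It gives each index the remaining observation which maximizes $\langle\kappa_a,x\rangle$. This is the splitting rule with compass
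$$c(a,b)=\kappa_a\quad\text{whenever }r_a>r_b.\tag{7}$$
We speak of *random peeling* when the pairs $(r_a,\kappa_a)$ are i.i.d. uniform on $(0,1)\times\mathcal D$.

### 3.2 Characterization of random peeling

**Theorem 3.1.** *A matching procedure satisfies* [A], [U], [H] *and* [S] *if and only if it is random peeling. That is, there is a measurable map $(r,\kappa):\mathcal S\to(0,1)\times\mathcal D$, sending $\mu$ to the uniform law, such that $\mathcal Q(s)$ is almost surely the peeling rule of the pairs $(r(s_a),\kappa(s_a))$.*

The axioms mention neither a center nor a radius. The center-outward ordering is part of the conclusion.

Consider a compass on $\mathbb N$. A set $M$ is a *module* if $c(x,\cdot)$ is constant on $M$ for every $x\notin M$. Write $M(F)$ for the smallest module containing a finite nonempty set $F$, and $M(a,b)$ for $M(\{a,b\})$. The following facts are proved in the appendix.

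**Lemma 3.2.** *Suppose that all finite subsets of $\mathbb N$ are separable.*

*i) Intersections of modules, unions of pairwise intersecting modules, and the parts of a cut of a module are modules. If $M,M'$ are modules and $M'\not\subset M$, then $M\setminus M'$ is a module.*

*ii) If $M(F)$ and $M(F')$ are disjoint, then $M(F\cup F')$ has a cut $(A,B)$ with $M(F)\subset A$ and $M(F')\subset B$.*

*iii) If two intersecting modules have cuts of different axes, then one of them lies in a part of the cut of the other.*

*Proof of theorem 3.1.* Random peeling satisfies the four axioms by (7). We prove the converse. All statements below hold almost surely.

- **Step one: an exchangeable compass.**

By theorem 2.3, each $\mathcal Q(S_1,\dots,S_n)$ has a unique compass, for which $\{1,\dots,n\}$ is separable. By [H] and this uniqueness, $c(a,b)$ is a fixed measurable function of $(S_a,S_b)$, which does not depend on $n$. We obtain an exchangeable compass on $\mathbb N$ to which lemma 3.2 applies. By [S], $gc$ has the same law as $c$, and it clearly has the same modules.

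The indicators $1\{x\in M(F)\}$, $x\notin F$, are exchangeable. Hence $M(F)$ has an asymptotic density $m(F)$.

An exchangeable total order on $\mathbb N$ is uniformly distributed on each finite set. It is therefore the order of an i.i.d. uniform sequence, whose $a$-th term is the density of the set of elements below $a$. This applies to $>_{(1,\dots,1)}$. If $x$ lies between $a$ and $b$ in that order, then $c(x,a)\ne c(x,b)$, so $x\in M(a,b)$. Thus $M(a,b)$ has positive density. Call a module *large* if it has at least two elements.

- **Step two: any two large modules intersect.**

Fix $\delta>0$. Call $(F,F')$ a *$\delta$-pair* if $M(F)$ and $M(F')$ are disjoint and have densities at least $\delta$. Its *size* is $m(F\cup F')$, and its *axis* is that of the constant value of $c$ on $M(F)\times M(F')$. Let $\lambda_i$ be the supremum of the sizes of the $\delta$-pairs of axis $i$, with $\lambda_i=0$ if there is none. By the Hewitt–Savage law, $\lambda_i$ is a constant. By [S], all $\lambda_i$ have the same value $\lambda$.

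Suppose that $\lambda>0$. Take $\delta$-pairs $(F,F')$ and $(G,G')$ of axes $1$ and $2$, both of size larger than $\lambda-\delta$. Put $M=M(F\cup F')$ and $M'=M(G\cup G')$. By lemma 3.2 ii), these modules have cuts of axes $1$ and $2$, each part of which contains a set of density at least $\delta$.

If $M$ and $M'$ intersect, lemma 3.2 iii) shows that one of them has density at most $\lambda-\delta$, which is false. If they are disjoint, then $(F\cup F',G\cup G')$ is a $\delta$-pair of size larger than $\lambda$, which is also false. So there is no $\delta$-pair, for any rational $\delta>0$. Two disjoint large modules would contain one, by step one.

- **Step three: the center-outward order.**

Put
$$J(a)=\{b\ne a:\ M(a,b)\setminus\{a\}\text{ is a module}\}.$$
This is the union of all large modules $I\not\ni a$ for which $I\cup\{a\}$ is a module. Indeed, if $b$ belongs to such an $I$, then $M(a,b)\setminus\{a\}=M(a,b)\cap I$. Conversely, if $b\in J(a)$, then the infinite set $M(a,b)\setminus\{a\}$ is such an $I$.

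By step two and lemma 3.2 i), a nonempty $J(a)$ is the largest module of this kind. In particular, $c(a,\cdot)$ has a constant value $\kappa_a$ on $J(a)$.

For $a\ne b$, lemma 3.2 ii) gives a cut of $M(a,b)$ separating $a$ from $b$. Its parts are disjoint modules, so one is a singleton. Thus $b\in J(a)$ or $a\in J(b)$.

Call $b$ a *partner* of $a$ if both relations hold. In that case $\kappa_b=-\kappa_a$. Also, $J(a)\setminus J(b)$ is a module containing $b$ and disjoint from the large module $J(b)$, so it equals $\{b\}$. Two distinct partners $b,b'$ of $a$ would therefore be partners of each other. This is impossible, because $\kappa_b=\kappa_{b'}$. The events "$b$ is a partner of $a$", $b\ne a$, are thus disjoint and equiprobable, hence null.

If $b\in J(a)$, we now know that $a\notin J(b)$. The set $J(b)$ is empty or meets $J(a)$. So $J(a)\cup J(b)$ is a module avoiding $a$, and it remains a module when $a$ is added. By maximality, $J(b)\subset J(a)$. The relation $b\in J(a)$ is therefore an exchangeable strict total order. By step one, the densities $r_a$ of the sets $J(a)$ are i.i.d. uniform and represent this order. This proves (7).

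- **Step four: the law of the directions.**

The pair $(r_a,\kappa_a)$ is invariant under finite permutations of the indices other than $a$. By the Hewitt–Savage law, applied conditionally on $S_a$, it is a measurable function of $S_a$. By exchangeability, it is the same function for every $a$.

Replacing $c$ by $gc$ replaces $(r_a,\kappa_a)$ by $(r_a,g\kappa_a)$. Signed permutations act transitively on $\mathcal D$, so [S] makes $\kappa_a$ uniform and independent of $r_a$. $\square$

## 4 Box peeling as a Markov morphism: the population view

From now on $d\ge1$, and $P$ is a law on $\mathbb R^d$ with continuous marginals.

### 4.1 Monotone couplings and depth boxes

**Definition 4.1.** *A monotone coupling of $P$ is the law of a triple $(R,K,X)$, with $(R,K)$ uniform on $(0,1)\times\mathcal D$ and $X\sim P$, such that for an independent copy $(R',K',X')$, almost surely,*
$$R>R'\quad\Longrightarrow\quad\langle K,X-X'\rangle\ge0.\tag{8}$$

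The conditional law of $X$ given $(R,K)$ is a Markov morphism from the reference law to $P$, as in [7]. For $0<\tau<1$, let $h_\tau(k)$ be the essential supremum of $\langle k,X\rangle$ on $\{R\le\tau\}$, and define the *depth box*
$$B_\tau=\{x:\langle k,x\rangle\le h_\tau(k)\text{ for all }k\in\mathcal D\}.$$

By (8) and Fubini's theorem, $\langle K,X\rangle\ge h_\tau(K)$ a.s. on $\{R>\tau\}$. Hence the boxes are compact, and they clearly increase with $\tau$. Their boundaries are $P$-null, so
$$\{X\in B_\tau\}=\{R\le\tau\}\ \text{ a.s.},\qquad P(B_\tau)=\tau.\tag{9}$$
Using rational levels on either side of $R$ gives $h_{R-}(K)\le\langle K,X\rangle\le h_{R+}(K)$. A monotone function has countably many jumps, so
$$\langle K,X\rangle=h_R(K)\quad\text{a.s.}\tag{10}$$
In words, the $2d$ faces of the box move inwards as $\tau$ decreases, and all remove mass at the same rate.

**Theorem 4.2.** *Let $P$ have continuous marginals.*

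*i) $P$ has a monotone coupling, and the boxes $B_\tau=B_\tau(P)$ do not depend on its choice. They are equivariant under signed permutations and coordinatewise increasing homeomorphisms.*

*ii) If $P$ is a.c., its monotone coupling $\pi_P$ is unique. If, in addition, laws $P_n$ with continuous marginals converge weakly to $P$, then their monotone couplings converge weakly to $\pi_P$.*

*Proof.* Apply random peeling to $n$ i.i.d. observations from $P$, and let $\pi_n$ be the empirical law of the matched triples $(r_a,\kappa_a,Q(a))$. Almost surely, its reference and data marginals converge to the uniform law and to $P$. So $(\pi_n)$ is tight. The set of pairs of triples violating (8) is open and $\pi_n\otimes\pi_n$-null. Every limit point is therefore a monotone coupling.

For uniqueness we use theorem 5.1, whose proof applies to any monotone coupling and relies only on (8) and (9). For rational $\tau$, the same empirical boxes approximate the box $B_\tau$ of every monotone coupling, along a subsequence of sample sizes. So these boxes agree up to $P$-null sets. By (9), $R$ is then the same function of $X$ in every monotone coupling, and this determines all $h_\tau(k)$. Equivariance follows, since $(R,gK,gX)$ and $(R,K,f(X))$ satisfy (8) for the maps $g$ and $f$ in question.

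Now let $P$ be a.c. By (10), $X$ lies on the face of $B_R$ with direction $K$. It cannot lie on the opposite face too, since each box has positive mass. For directions $k,k'$ of different axes, the set $\{(h_\tau(k),h_\tau(k')):0<\tau<1\}$ is totally ordered for the componentwise order, and so is Lebesgue-null in $\mathbb R^2$. Thus $X$ a.s. lies on a single face of $B_R$. Consequently $K$ is also a function of $X$ determined by $P$.

Finally, monotone couplings of the $P_n$ are tight, and their limit points are monotone couplings of $P$ by the first paragraph. $\square$

**Remark 2.** For singular laws, the direction $K$ need not be determined. If $J$ is a quarter turn of the plane, then $X=R(K+JK)$ and $X=R(K-JK)$ give two monotone couplings of the uniform law on the diagonals of a square.

### 4.2 An additive and symmetric quantile function

Peeling each face in turn makes the morphism deterministic. Let $\mu_d$ be the uniform law on the sequences
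$$s=(r_1,k_1,\dots,r_d,k_d),$$
where $r_j\in(0,1)$ and the directions $k_j$ have distinct axes. A signed permutation acts on $s$ through the $k_j$.

Call a measurable map $s\mapsto Q(s)\in\mathbb R^d$ *layered* if, for each $j$, almost surely,
$$r_j>r'_j\quad\Longrightarrow\quad\langle k_j,Q(s)-Q(s')\rangle\ge0,\tag{11}$$
where $s,s'\sim\mu_d$ share their first $j-1$ pairs and are conditionally independent given these pairs.

**Theorem 4.3.** *Every a.c. law $P$ is the image of $\mu_d$ under a layered map $Q_P$, which is unique $\mu_d$-a.e. The following hold $\mu_d$-a.e.*

*i) For a.c. laws $P,P'$, there is an a.c. law $P''$ with $Q_P+Q_{P'}=Q_{P''}$.*

*ii) $Q_{f\#P}=f\circ Q_P$ whenever $f$ is coordinatewise nondecreasing and $f\#P$ is a.c.*

*iii) $Q_{g\#P}(gs)=gQ_P(s)$ for every signed permutation $g$.*

*iv) For each $\tau$, $Q_P(s)\in B_\tau(P)$ if and only if $r_1\le\tau$.*

*Proof.* Under $\pi_P$, the law of $X$ given $K=k$ is at most $2dP$, hence a.c. By (10), the function $r\mapsto h_r(k)$ sends Lebesgue measure to an a.c. law, so it is strictly increasing. On $\{K=k\}$, conditioning on $R$ is thus the same as conditioning on $\langle k,X\rangle$. Consequently, for almost every $(r,k)$, the conditional law of $X$ has one fixed coordinate and is a.c. in the other $d-1$.

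Set $P^0=P$. Given $P^{j-1}$, form its monotone coupling in the coordinates not yet fixed. Let $P^j$ be the conditional law of $X$ given $(R,K)=(r_j,k_j)$. These laws can be chosen measurably in $s$: the map $P\mapsto\pi_P$ is continuous on a.c. laws, and disintegrations on Polish spaces can be chosen measurably in a parameter [14, chapter 1].

The last law $P^d$ is a point mass, and we call its location $Q_P(s)$. By construction, $P^j$ is the conditional law of $Q_P$ given the first $j$ pairs. So $Q_P$ has law $P$ and is layered. Conversely, for any layered map with law $P$, theorem 4.2 ii) identifies these conditional laws successively as $P^1,\dots,P^d$. This proves uniqueness.

Statements ii) and iii) follow from uniqueness and (11), and iv) follows from (9).

For i), the sum $Q_P+Q_{P'}$ is layered, so we only need to show that its law is a.c. Condition on all the directions. Given also $r_1,\dots,r_{j-1}$, we have $\langle k_j,Q_P\rangle=h(r_j)$ and $\langle k_j,Q_{P'}\rangle=\tilde h(r_j)$, where $h,\tilde h$ are increasing and $h(r_j)$ has an a.c. law. By monotonicity, $h=\phi\circ(h+\tilde h)$ for a $1$-Lipschitz function $\phi$, and such a function sends null sets to null sets. Therefore $Y_j=\langle k_j,Q_P+Q_{P'}\rangle$ has an a.c. conditional law given $r_1,\dots,r_{j-1}$. These variables determine $Y_1,\dots,Y_{j-1}$. Induction and Fubini's theorem show that $(Y_1,\dots,Y_d)$ has an a.c. law. $\square$

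### 4.3 Discussion

1. For fixed directions, $Q_P$ is an increasing triangular map. It thus consists of $2^dd!$ conditional quantile transforms, one for each ordering and orientation of the axes, fitted together so that none is privileged.

2. Depth regions add as well. In theorem 4.3 i), $B_\tau(P'')$ is the Minkowski sum $B_\tau(P)+B_\tau(P')$. This follows from (10) and the left continuity of $\tau\mapsto h_\tau(k)$.

3. The axioms have a price: the depth regions are boxes, whatever the shape of the distribution. By theorem 3.1, any matching procedure which adapts better to that shape gives up one of [A], [U], [H] and [S].

4. The characterizations concern rules on samples. We do not claim that properties i) to iii) alone single out $Q_P$ among assignments defined only on a.c. laws.

## 5 Asymptotic results

### 5.1 Framework

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Random peeling uses i.i.d. uniform directions $k_1,\dots,k_n$, independent of the data. At step $j$, it removes the remaining observation $Y_j$ which maximizes $\langle k_j,x\rangle$. The empirical box after $m$ steps is
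$$\widehat B_m=\{x:\langle k_j,x\rangle<\langle k_j,Y_j\rangle\text{ for }j=1,\dots,m\}.$$
It contains exactly $n-m$ observations. As in [7], we measure the error by the mass of the symmetric difference.

### 5.2 Convergence of the depth boxes

**Theorem 5.1.** *Let $P$ have continuous marginals, and let $B_\tau$ be the boxes of any monotone coupling of $P$. For $1\le m\le n$ and $\tau=1-m/(n+1)$,*
$$\mathbb E\,P(\widehat B_m\,\Delta\,B_\tau)\le4\sqrt{\frac{d(1-\tau)}{n+1}}.$$

*Proof.* Put $t=1-\tau=m/(n+1)$.

- **Step one: a fresh observation.**

Realize the data as the last components of i.i.d. triples $(R_i,K_i,X_i)$ drawn from the coupling. Let $\rho_j$ be the value $R_i$ attached to $Y_j$. Let $(R,K,X)$ be a further triple, independent of everything else, and let $L$ be the largest $j\in\{0,\dots,n\}$ with $X\in\widehat B_j$, where $\widehat B_0=\mathbb R^d$.

If $X$ is added to the sample and the same directions are used, it survives exactly $L$ steps. By exchangeability, $L$ is uniform on $\{0,\dots,n\}$; this is Tukey's coverage property [19]. Hence $\mathbb EP(\widehat B_m)=\tau=P(B_\tau)$, and (9) gives
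$$\mathbb E\,P(\widehat B_m\Delta B_\tau)=2\delta,\qquad\delta:=\mathbb P(R\le\tau,\ L<m)\le t.$$

- **Step two: two incompatible events.**

Fix $j\le m$ and suppose that $K=k_j$. If $L\ge j$, then $\langle K,X\rangle<\langle K,Y_j\rangle$. If $R>\rho_j$, then (8) gives the opposite inequality. Therefore
$$\mathbb P(K=k_j,R>\tau,L\ge j)+\mathbb P(K=k_j,R>\tau,R>\rho_j)\le\frac t{2d}.$$

Since $K$ is independent of $(R,k_j,\rho_j)$, the second term equals $(t-\mathbb E(\rho_j-\tau)_+)/(2d)$. Since $k_j$ is independent of $(R,K,1\{L\ge j-1\})$, and $\mathbb P(L=j-1)=1/(n+1)$, the first term is at least
$$\frac1{2d}\,\mathbb P(R>\tau,L\ge j-1)-\frac1{n+1}.$$
We obtain
$$\mathbb P(R>\tau,L\ge j-1)\le\mathbb E(\rho_j-\tau)_++\frac{2d}{n+1}.\tag{12}$$

- **Step three: summation.**

The left side of (12) equals
$$t-\frac{j-1}{n+1}+\mathbb P(R\le\tau,L<j-1).$$
Over $j=1,\dots,m$, its first two terms sum to $t(m+1)/2$. The $\rho_j$ belong to distinct observations, so
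$$\sum_{j\le m}\mathbb E(\rho_j-\tau)_+\le\sum_{i\le n}\mathbb E(R_i-\tau)_+=\frac{nt^2}2\le\frac{mt}2.$$
Summing (12) thus gives
$$\sum_{l=1}^m\mathbb P(R\le\tau,L<m-l)\le2dt-\frac t2.\tag{13}$$

The $l$-th term is at least $\psi(l)$, where $\psi(u)=(\delta-u/(n+1))_+$. The function $\psi$ is convex and vanishes for $u\ge m$. By the trapezoid inequality,
$$\sum_{l=1}^m\psi(l)\ge\int_0^\infty\psi(u)\,du-\frac{\psi(0)}2=\frac{(n+1)\delta^2}2-\frac\delta2.$$
Together with (13) and $\delta\le t$, this yields $(n+1)\delta^2\le4dt$. $\square$

### 5.3 Optimality of the rate

**Proposition 5.2.** *Let $n\ge d\ge2$. For every measurable, possibly randomized, set estimator $\widetilde B$ based on $n$ i.i.d. observations, there is an a.c. law $P$ such that*
$$\mathbb E\,P\big(\widetilde B\,\Delta\,B_{1/2}(P)\big)\ge\frac1{200}\sqrt{\frac dn}.$$

*Proof.* We use Assouad's method [18, chapter 2]. Define $\alpha\in(0,1/2)$ by $(1-2\alpha)^d=1/2$, so that $1/(4d)\le\alpha\le1/(2d)$. By equivariance, the box of level $1/2$ of the uniform law on $[0,1]^d$ is $[\alpha,1-\alpha]^d$.

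Put $\eta=\frac12\sqrt{d/n}$. For $\omega\in\{0,1\}^d$, let $P_\omega$ be the product law on the cube whose $i$-th marginal has density
$$1+\omega_i\eta\big(1_{[0,\alpha/2]}-1_{[\alpha,3\alpha/2]}\big).$$
By equivariance again, $B_{1/2}(P_\omega)=\prod_i[\alpha-\omega_i\eta\alpha/2,\,1-\alpha]$. Consider the disjoint sets
$$D_i=\{x:\alpha-\eta\alpha/2<x_i<\alpha,\ \ \alpha<x_j<1-\alpha\text{ for }j\ne i\}.$$
The set $D_i$ lies inside the box if $\omega_i=1$, and outside it if $\omega_i=0$. The restriction of $P_\omega$ to $D_i$ does not depend on $\omega_i$. Its mass is at least
$$\frac{\eta\alpha}2\Big(1-\frac{9\alpha}4\Big)^{d-1}\ge\frac{\eta\alpha}2(1-2\alpha)^{2d}=\frac{\eta\alpha}8.$$

Let $\omega,\omega'$ differ only in coordinate $i$, with $\omega_i=1$. The Kullback–Leibler divergence of $P_\omega^n$ from $P_{\omega'}^n$ is at most $n\alpha\eta^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. For each $x\in D_i$, the two probabilities that $\widetilde B$ misclassifies $x$ therefore sum to at least $3/4$.

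Integrate over $D_i$, average over $\omega$ and sum over $i$. The average risk is at least
$$d\cdot\frac38\cdot\frac{\eta\alpha}8\ge\frac3{512}\sqrt{\frac dn}.\qquad\square$$

## 6 Appendix

### 6.1 Proof of lemma 3.2

i) The statements on intersections, unions and cuts follow directly from the definition. For the difference, we need only consider $x\in M\cap M'$. Choose $y\in M'\setminus M$. For $u\in M\setminus M'$, we have $c(u,x)=c(u,y)$, and the latter does not depend on $u\in M$.

ii) For large $n$, let $M_n(F)$ be the smallest module containing $F$ for the compass restricted to $\{1,\dots,n\}$. The restriction of a module is a module. Hence these sets increase and lie in $M(F)$. Their union is a module, so it equals $M(F)$. This also shows that $M(F)$ depends measurably on the compass.

Take $a\in F$ and $b\in F'$. Each $M_n(a,b)$ has a cut. Its parts are modules of the restricted compass, so by minimality it separates $a$ from $b$. A diagonal extraction gives a cut $(A_0,B_0)$ of $M(a,b)$ with $a\in A_0$ and $b\in B_0$.

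Two applications of i) show that $M(F\cup F')=M(F)\cup M(a,b)\cup M(F')$. Partition this set into
$$A=(A_0\setminus M(F'))\cup M(F),\qquad B=(B_0\setminus M(F))\cup M(F').$$
Let $x\in A$ and $y\in B$. The value $c(x,y)$ is unchanged if we replace $x$ by $a$ when $x\in M(F)$, and then $y$ by $b$ when $y\in M(F')$. The resulting pair lies in $A_0\times B_0$. So $(A,B)$ is a cut.

iii) Let $M$ and $M'$ have cuts of axes $i\ne j$. The pairs of axis $i$ form a connected graph on $M$, and those of axis $j$ form a connected graph on $M'$.

Suppose that neither module contains the other. Then some $u\in M\setminus M'$ forms a pair of axis $i$ with a point of $M\cap M'$, and some $u'\in M'\setminus M$ forms a pair of axis $j$ with a point of $M\cap M'$. The module property gives $c(u,u')$ both axes, which is impossible.

So we may assume that $M'\subset M$. A pair of axis $j$ cannot cross the cut of $M$, so by connectedness $M'$ lies in one of its parts. $\square$
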